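\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Compressed Distributed Gradient Descent: A Short Convergence Proof by Stopping at the Error Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amplified-differential compression DGD (ADC-DGD), due to Zhang, Liu, Zhu and Bentley, solves network consensus problems with compressed messages. Its central guarantee is $O(1/k)$ convergence to an error ball of size $O(\alpha^2)$ under a constant step-size $\alpha$. The original proof first shows that the whole trajectory is stable, then estimates the consensus error, and then runs a second descent argument. We show that the first two stages can be omitted, because the local gradients need to be controlled only until the ball is reached. We obtain three results: i) The constant step-size theorem follows from one inequality and one induction, with an explicit constant that does not depend on $\alpha$; ii) The same inequality gives the almost sure rate for diminishing step-sizes, on average and at the best iterate; iii) That rate was originally claimed for the last iterate, and we show by an example that this form is false for step-size exponents below one.
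\end{abstract}

\section{Introduction}\label{sec:intro}

In network consensus optimization, $N$ nodes minimize the average $F$ of their private objectives $f_1,\dots,f_N$ by talking to their neighbors. Distributed gradient descent (DGD) \cite{NO} is the basic method for this task. To lower its communication cost, Zhang, Liu, Zhu and Bentley \cite{ZLZB} introduced ADC-DGD, in which the $k$-th message is magnified by $k^\gamma$ before compression and scaled back on receipt. They stated three convergence theorems for smooth non-convex objectives: one on consensus, one on constant step-sizes, and one on diminishing step-sizes.

The constant step-size theorem is the hardest, because it assumes no bound on the local gradients. These gradients push the nodes apart, and the disagreement in turn disturbs the descent of $F$. In \cite{ZLZB} this loop is broken by a separate stability theorem, proved with a penalized objective and a growth condition. Its output feeds a consensus estimate, which relies on asymptotics of the incomplete gamma function. That estimate then feeds a descent argument for $F$.

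This raises two questions: {\em i) Is the stability theorem needed? ii) Can one estimate serve both step-size rules?} Our answers are as follows.

\begin{itemize}
\item The stability theorem is not needed. The result concerns the best iterate so far, so nothing remains to be proved once the expected squared gradient has entered the error ball. Before that time a single Lyapunov function decreases, up to summable noise, and this function itself bounds the local gradients. The whole proof is Steps 1 and 2 of Section~\ref{subsec:proofs}.

\item Summing the same inequality handles step-sizes of order $k^{-\eta}$. It gives the rate $o(1/k^{1-\eta})$ almost surely for the running average of the squared gradient norms. The range is $\eta>1/3$, compared with $\eta\ge1/2$ in \cite{ZLZB}.

\item In one respect we prove less than \cite{ZLZB} states, and this is unavoidable. Theorem~3 there claims the rate for the last iterate. We prove this for $\eta\ge1$ and give a counterexample for each $\eta<1$.
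\end{itemize}

Section~\ref{sec:related} discusses earlier proofs. Section~\ref{sec:model} gives the model, the algorithm and the counterexample. Section~\ref{sec:analysis} states and proves the three theorems, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

We sort earlier analyses by how they control the local gradients, and then list the other ideas that we borrow.

\smallskip
{\em 1) Control by Assumption:}
Pairing a descent estimate for the mean with a recursion for the disagreement is standard; see Lian {\em et al.} \cite{Lian}, Koloskova {\em et al.} \cite{Kol}, and recently Takezawa {\em et al.} \cite{Tak}. Their non-convex results assume a bound on the dissimilarity of the local gradients. The sequel \cite{ZLZB2} to \cite{ZLZB} assumes bounded gradients, and the contraction proof of Larsson and Michelusi \cite{LM} assumes strong convexity. The constant step-size theorem has none of these hypotheses.

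\smallskip
{\em 2) Control by a Penalized Objective:}
Yuan, Ling and Yin \cite{YLY} bound the local gradients by viewing DGD as gradient descent on a penalized objective. Zeng and Yin \cite{ZY} extend this to non-convex problems, and \cite{ZLZB} follows the same route. It costs a second Lyapunov function with its own descent argument. Under compression, the resulting bound also contains a term of order $\sigma^2/\alpha$, where $\sigma^2$ is the compression variance.

\smallskip
{\em 3) Control by Function Values:}
Khaled and Richt\'arik \cite{KR} analyze stochastic gradient descent through the inequality $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$. Huang {\em et al.} \cite{DRR} use it for random reshuffling over networks, with a Lyapunov function that includes the consensus error; see also \cite{HLP}. These works are the closest to ours, and we use both ingredients. They reach a recursion $U_{k+1}\le(1+a)U_k-\cdots$ and solve it with geometric weights. This leaves a factor $(1+a)^k$ (\cite[Thm.~2]{KR}, \cite[Lemma~8]{HLP}), so one must tie the step-size to the horizon or truncate the horizon. Our stopping argument replaces that stage and covers all $k$ at once.

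\smallskip
{\em 4) Other Borrowed Ideas:}
Bounding gradients along a trajectory by induction or stopping is a known device; see, e.g., \cite{Li}. What we add is to stop at the error ball, which makes the induction close for ADC-DGD. Little-$o$ rates for the best iterate are derived from summability in \cite{ZY,SGD}. The proof of Theorem~\ref{thm:dim}(b) is a version of a classical argument; see \cite{BT}. Our counterexample prescribes the iterates and then interpolates a function, as in \cite{CGT}.

\section{Network Consensus Optimization and ADC-DGD}\label{sec:model}

\subsection{The Model}

There are $N\ge2$ nodes with objectives $f_i:\R^P\to\R$, and $F\triangleq\frac1N\sum_if_i$. The consensus matrix $\W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. Put $\beta\triangleq\max\{|\lambda_2|,|\lambda_N|\}<1$ and $\Z\triangleq\W\otimes\mathbf{I}_P$.

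For $\x=(x_1,\dots,x_N)\in\R^{NP}$, write $\bar x=\frac1N\sum_ix_i$, $\bar\x=(\bar x,\dots,\bar x)$, $\x_\perp=\x-\bar\x$, and $\nabla\f(\x)=(\nabla f_i(x_i))_{i=1}^N$. Besides the Euclidean norm $\|\cdot\|$, we use $|\x|\triangleq\|\x\|/\sqrt N$ on $\R^{NP}$. The matrix $\Z$ preserves the mean $\bar x$, and
\begin{equation}\label{eq:facts}
|\x|^2=\|\bar x\|^2+|\x_\perp|^2,\qquad |(\Z\x)_\perp|\le\beta|\x_\perp|.
\end{equation}
The assumptions are those of \cite{ZLZB}.

\begin{assum}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $F$ has a minimizer $x^*$.
\end{assum}

\begin{assum}\label{as:growth}
For some $M>0$,
\[
\lim_{\|\x\|\to\infty}\frac{\sum_i\|x_i\|}{\sum_if_i(x_i)}\le M.
\]
\end{assum}

We use Assumption~\ref{as:growth} only to know that {\em each $f_i$ is bounded below}. Indeed, the denominator has no zero outside some ball, so it has one sign there. It is therefore bounded below or bounded above on $\R^{NP}$, and by separability so are all the $f_i$. In the second case, $f_i=NF-\sum_{j\ne i}f_j$ is bounded below too.

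\subsection{The ADC-DGD Algorithm}

\begin{defn}
A random map $C$ on $\R^P$ is an {\em unbiased compression operator} if, for every $z$, each coordinate of $C(z)-z$ has mean zero and variance at most $\sigma^2$.
\end{defn}

\hrule\vspace{.03in}
\noindent{\bf Algorithm 1:} ADC-DGD \cite{ZLZB}.
\vspace{.03in}\hrule\vspace{.05in}
\noindent{\bf Initialization:} Fix $\gamma>0$ and step-sizes $\alpha_k>0$. Set $x_{i,0}=\tilde x_{i,0}=0$ and $x_{i,1}=-\alpha_1\nabla f_i(0)$.

\noindent{\bf Main Loop:} For $k\ge1$, node $i$ uses fresh randomness to broadcast $d_{i,k}=C(k^\gamma(x_{i,k}-\tilde x_{i,k-1}))$. The updates are
\begin{align*}
\tilde x_{i,k}&=\tilde x_{i,k-1}+d_{i,k}/k^\gamma,\\
x_{i,k+1}&=\textstyle\sum_j[\W]_{ij}\tilde x_{j,k}-\alpha_k\nabla f_i(x_{i,k}).
\end{align*}
\hrule\medskip

The difference $\tilde x_{i,k}-x_{i,k}$ is a compression error divided by $k^\gamma$. Let $\x^k=(x_{i,k})_i$, $\xi^k=\Z(\tilde\x^k-\x^k)$ and $\alpha_0=\alpha_1$. Then $\x^0=\xi^0=0$ and
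\begin{equation}\label{eq:update}
\x^{k+1}=\Z\x^k-\alpha_k\nabla\f(\x^k)+\xi^k,\qquad k\ge0.
\end{equation}
If $\mathcal F_k$ is the history before the $k$-th broadcast, then
\begin{equation}\label{eq:noise}
\E[\xi^k\mid\mathcal F_k]=0,\qquad\E|\xi^k|^2\le P\sigma^2/k^{2\gamma},\qquad k\ge1.
\end{equation}
By induction each $\x^k$ is square integrable, so all expectations below are finite. For $\gamma>1/2$ we put
\[
s_k\triangleq\frac L2\E|\xi^k|^2,\qquad S\triangleq\frac{LP\sigma^2}{2}\sum_{k\ge1}\frac1{k^{2\gamma}},
\]
so that $\sum_ks_k\le S<\infty$.

\subsection{The Last-Iterate Rate Fails: An Example}\label{subsec:example}

Theorem~3 of \cite{ZLZB} assumes bounded gradients, $\gamma>1/2$, and $\alpha_k=O(k^{-\eta})$ with $\eta\ge1/2$. It asserts that
\begin{equation}\label{eq:last}
\|\nabla F(\bar x^k)\|^2=o(1/k^{1-\eta})\quad\text{almost surely}.
\end{equation}
Its proof uses the claim that a positive summable sequence is $o(1/k)$, which can fail without monotonicity. The conclusion can fail as well, even with exact messages.

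\begin{prop}\label{prop:example}
Let $0<\eta<1$, $\alpha_k=\frac12k^{-\eta}$, $P=1$ and $C(z)=z$. There is a function $f$ with $|f'|\le1$ such that $f_1=\dots=f_N=f$ satisfy Assumptions~\ref{as:smooth}--\ref{as:growth} with $L=1$, and
\[
\limsup_{k\to\infty}k^{1-\eta}\|\nabla F(\bar x^k)\|^2=\infty.
\]
\end{prop}

The construction is in the Appendix. It has $f'(0)=-1$, so it also shows that the step-sizes need a lower bound: if $\sum_{k\ge0}\alpha_k\le\frac12$, then $|\bar x^k|\le\frac12$ and $|f'(\bar x^k)|\ge\frac12$ for all $k$. We therefore read the step-size rule as $\alpha_k=\Theta(k^{-\eta})$, as the last step of the proof in \cite{ZLZB} does.

\section{Convergence of ADC-DGD}\label{sec:analysis}

\subsection{Main Convergence Results}

The theorems are numbered as in \cite{ZLZB}. The first concerns consensus. Our proofs of the other two do not use it.

\begin{thm}\label{thm:cons}
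Suppose that Assumption~\ref{as:smooth} holds and $\E\|\nabla\f(\x^k)\|\le D$ for all $k$.
\begin{itemize}
\item If $\alpha_k=\alpha$, then $\E\|\x^k-\bar\x^k\|\le\frac{\alpha D}{1-\beta}+O\big(\frac{\sqrt{NP}\sigma}{k^\gamma}\big)$.
\item If $\alpha_k=O(k^{-\eta})$ with $\eta>0$, then $\E\|\x^k-\bar\x^k\|=O(k^{-\min(\eta,\gamma)})$.
\end{itemize}
\end{thm}

The second is the main theorem.

\begin{thm}[Constant Step-Size]\label{thm:const}
Let Assumptions~\ref{as:smooth}--\ref{as:growth} hold, with $\gamma>1/2$ and $\alpha_k=\alpha>0$. Put
\begin{align*}
C_1&\triangleq8NL^3\Big[F(0)-\frac1N\sum_i\inf f_i+S\Big],\\
C_2&\triangleq2[F(0)-F(x^*)].
\end{align*}
Then for every $k\ge1$,
\begin{equation}\label{eq:main}
\min_{0\le j<k}\E\|\nabla F(\bar x^j)\|^2\le\frac{C_1\alpha^2}{N(1-\beta)^2}+\frac{C_2}{\alpha k}+r_k,
\end{equation}
where $0\le r_k\le2S/(\alpha k)$, and $r_k=0$ for all large $k$.
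\end{thm}

\begin{rem}
This contains Theorem~2 of \cite{ZLZB}, whose proof also counts iterates from $j=0$. The constant $C_2$ is the same. The remainder there is $O(2L\sqrt P\sigma/(\sqrt Nk^\gamma))$, while ours is eventually zero, and is identically zero if $\sigma=0$. The constant $C_1$ there is expressed through an unspecified number $B$; Section~\ref{subsec:constant} compares the two. We do not need the restriction $\alpha<(1+\lambda_N)/L$, although for large $\alpha$ the bound holds only because the starting point is already in the ball.
\end{rem}

The third is the corrected result for diminishing step-sizes.

\begin{thm}[Diminishing Step-Sizes]\label{thm:dim}
Let Assumption~\ref{as:smooth} hold, with $\|\nabla f_i(x)\|\le D$ for all $i$ and $x$. Let $\gamma>1/2$ and $\alpha_k=\Theta(k^{-\eta})$ with $\eta>1/3$. Then, almost surely:
\begin{itemize}
\item[(a)] $\frac1k\sum_{j=1}^k\|\nabla F(\bar x^j)\|^2=o(1/k^{1-\eta})$, and so the same rate holds for $\min_{j\le k}\|\nabla F(\bar x^j)\|^2$;
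\item[(b)] if $\eta\le1$, then $\nabla F(\bar x^k)\to0$.
\end{itemize}
\end{thm}

\begin{rem}
For $\eta=1$, part (b) is exactly \eqref{eq:last}. For $\eta>1$, \eqref{eq:last} holds because the gradients are bounded. By Proposition~\ref{prop:example}, these are all the exponents for which \eqref{eq:last} is true in general.
\end{rem}

\subsection{Proofs of the Main Theorems}\label{subsec:proofs}

We use the usual quadratic bound for a function $\phi$ with $L$-Lipschitz gradient:
\begin{equation}\label{eq:smooth}
\phi(x+u)\le\phi(x)+\langle\nabla\phi(x),u\rangle+\tfrac L2\|u\|^2.
\end{equation}

{\em Step 1) A One-Step Inequality.}
Let $\delta\triangleq(1-\beta)/2$ and
\begin{gather*}
\Psi_\theta(\x)\triangleq F(\bar x)+\tfrac{L\theta}2|\x_\perp|^2,\\
G_k\triangleq\E\|\nabla F(\bar x^k)\|^2,\qquad H_k\triangleq\E|\nabla\f(\bar\x^k)|^2.
\end{gather*}

\begin{lem}\label{lem:step}
Under Assumption~\ref{as:smooth}, if $\alpha_kL/\delta\le\theta\le1$, then
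\[
\E\Psi_\theta(\x^{k+1})\le\E\Psi_\theta(\x^k)-\frac{\alpha_k}2(G_k-\theta^2H_k)+s_k.
\]
\end{lem}

\begin{proof}
Drop the index $k$ and let $\y=\Z\x-\alpha\nabla\f(\x)$ be the noiseless update. Write $g=\nabla F(\bar x)$, $e=|\x_\perp|$ and $h=|\nabla\f(\bar\x)|$. Note that $|\nabla\f(\x)-\nabla\f(\bar\x)|\le Le$.

The mean of $\y$ is $\bar y=\bar x-\alpha v$, where $\|v-g\|\le Le$. Since $\alpha L\le\delta\theta\le1$, \eqref{eq:smooth} gives
\begin{align}
F(\bar y)-F(\bar x)&\le-\alpha\langle g,v\rangle+\tfrac\alpha2\|v\|^2\notag\\
&=-\tfrac\alpha2\|g\|^2+\tfrac\alpha2\|v-g\|^2\notag\\
&\le-\tfrac\alpha2\|g\|^2+\tfrac{L\theta}2\delta e^2.\label{eq:mean}
\end{align}
By \eqref{eq:facts} and $\beta+\alpha L\le1-\delta$,
\begin{equation}\label{eq:perp}
|\y_\perp|\le\beta e+\alpha|\nabla\f(\x)|\le(1-\delta)e+\alpha h.
\end{equation}
Convexity of the square turns this into $|\y_\perp|^2\le(1-\delta)e^2+\alpha^2h^2/\delta$. Multiply by $L\theta/2$, add \eqref{eq:mean}, and use $\alpha L/\delta\le\theta$:
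\[
\Psi_\theta(\y)\le\Psi_\theta(\x)-\tfrac\alpha2(\|g\|^2-\theta^2h^2).
\]
Finally, by \eqref{eq:smooth}, $\Psi_\theta(\y+\xi)-\Psi_\theta(\y)$ is at most a term linear in $\xi$ plus $\frac L2(\|\bar\xi\|^2+\theta|\xi_\perp|^2)\le\frac L2|\xi|^2$. The linear term has mean zero by \eqref{eq:noise}.
\end{proof}

{\em Step 2) Proving Theorem~\ref{thm:const}.}
Adding constants to the $f_i$ changes neither the iterates nor the claim, so let $\inf f_i=0$. Taking $u=-\nabla f_i(x)/L$ in \eqref{eq:smooth} gives $\|\nabla f_i\|^2\le2Lf_i$. With $\theta=\alpha L/\delta$ and $U_k=\E\Psi_\theta(\x^k)$, it follows that
\begin{equation}\label{eq:self}
G_k\le H_k\le2LU_k,\qquad U_0=F(0).
\end{equation}
The first term on the right of \eqref{eq:main} equals
\[
\rho\triangleq2L\theta^2(F(0)+S).
\]
If $\theta>1$, then $G_0\le\rho$ by \eqref{eq:self} and we are done. So let $\theta\le1$, and let $\tau\le\infty$ be the first index with $G_\tau\le\rho$. This index is not random. We claim that for every integer $k\le\tau$,
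\begin{equation}\label{eq:ind}
U_k+\frac\alpha2\sum_{j<k}(G_j-\rho)\le F(0)+\sum_{j<k}s_j.
\end{equation}
For $k=0$ this is an equality. Suppose that it holds for some $k<\tau$. The terms $G_j-\rho$ are positive, so $U_k\le F(0)+S$. Then $\theta^2H_k\le\rho$ by \eqref{eq:self}, and Lemma~\ref{lem:step} gives \eqref{eq:ind} for $k+1$.

Now let $b_k=\max\{0,\min_{j<k}G_j-\rho\}$. This sequence is non-increasing and vanishes for $k>\tau$. Since $U_k\ge F(x^*)$, \eqref{eq:ind} yields
\[
\sum_{k\ge1}b_k\le\sum_{j<\tau}(G_j-\rho)\le\frac{C_2+2S}\alpha.
\]
Hence $b_k\le(C_2+2S)/(\alpha k)$, which is \eqref{eq:main} with $r_k=2S/(\alpha k)$. Also $kb_k\le2\sum_{j>k/2}b_j\to0$, so if $C_2>0$ we may take $r_k=0$ for large $k$. If $C_2=0$, then $0$ minimizes $F$, so $G_0=0$ and we may take every $r_k=0$. \qed

\smallskip
{\em Step 3) Proving Theorem~\ref{thm:dim}.}
Choose $c$ so that $\theta_k\triangleq ck^{-\eta}\ge\alpha_kL/\delta$ for $k\ge1$, and choose $m$ with $\theta_m\le1$. We have $H_k\le D^2$ and $F(x^*)\le\Psi_{\theta_{k+1}}\le\Psi_{\theta_k}$. So Lemma~\ref{lem:step} telescopes to
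\[
\sum_{k\ge m}\alpha_kG_k\le2\big[\E\Psi_{\theta_m}(\x^m)-F(x^*)+S\big]+D^2\sum_{k\ge m}\alpha_k\theta_k^2.
\]
This is finite because $3\eta>1$. With $g_k=\nabla F(\bar x^k)$, monotone convergence gives
\begin{equation}\label{eq:sum}
\sum_k\alpha_k\|g_k\|^2<\infty\quad\text{almost surely}.
\end{equation}
On this event, dominated convergence for series gives (a):
\[
k^{-\eta}\sum_{j=1}^k\|g_j\|^2=\sum_{j=1}^k(j/k)^\eta\,j^{-\eta}\|g_j\|^2\to0.
\]

For (b), recall that a martingale bounded in $L^2$ converges almost surely. By \eqref{eq:noise}, this applies to the partial sums of $\sum_j\bar\xi^j$. Fix an outcome for which this series and \eqref{eq:sum} converge, and fix $t>0$. Since $\sum_j\alpha_j=\infty$, for each $k$ there is a first $n\ge k$ with $\|g_n\|\le t$. The mean of \eqref{eq:update}, together with $\|g_j\|>t$ for $k\le j<n$, gives
\[
\|\bar x^n-\bar x^k\|\le\frac D{t^2}\sum_{j\ge k}\alpha_j\|g_j\|^2+\Big\|\sum_{j=k}^{n-1}\bar\xi^j\Big\|.
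\]
The right side tends to zero as $k\to\infty$. As $\nabla F$ is Lipschitz, $\limsup_k\|g_k\|\le t$, and $t$ was arbitrary. \qed

\smallskip
{\em Step 4) Proving Theorem~\ref{thm:cons}.}
Let $u_k=\E\|\x^k_\perp\|$. By \eqref{eq:facts} and \eqref{eq:update}, $u_{k+1}\le\beta u_k+\alpha_kD+\E\|\xi^k\|$. Since $u_0=0$, \eqref{eq:noise} gives
\[
u_{k+1}\le D\sum_{j=0}^k\beta^{k-j}\alpha_j+\sqrt{NP}\sigma\sum_{j=1}^k\frac{\beta^{k-j}}{j^\gamma}.
\]
For $1\le j\le k$ we have $k\le j(k-j+1)$. So for any $p>0$,
\[
\sum_{j=1}^k\frac{\beta^{k-j}}{j^p}\le\frac1{k^p}\sum_{l\ge0}(l+1)^p\beta^l=O(k^{-p}).
\]
Take $p=\gamma$ for the noise term. The gradient term is at most $\alpha D/(1-\beta)$ for a constant step-size. For diminishing step-sizes it is $D\alpha_0\beta^k+O(k^{-\eta})=O(k^{-\eta})$, by taking $p=\eta$. \qed

\subsection{Understanding the Constant $C_1$}\label{subsec:constant}

In \cite{ZLZB}, $C_1=L^4(B+\|\x^*\|)^2$ with $\x^*=(x^*,\dots,x^*)$. Here $B$ is a number that Theorem~4 there asserts to exist, such that $\E\|\x^k\|\le B$ and $\E\|\nabla\f(\x^k)\|\le L(B+\|\x^*\|)$. Any larger number has the same properties, so the claim is that the rate holds for a large enough $B$. Theorem~\ref{thm:const} proves it for every $B\ge\sqrt{C_1}/L^2$, with our $C_1$. This threshold does not depend on $\alpha$, so the ball has size $O(\alpha^2)$ even with compression noise. The $B$ constructed in \cite[App.~B]{ZLZB} instead contains a term of order $\sigma^2/\alpha$.

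The proof in \cite[App.~F]{ZLZB} squares a first-moment consensus estimate. It thus treats $D=L(B+\|\x^*\|)$ as a mean-square bound on the gradients. For any such bound, our argument returns exactly the constant printed there.

\begin{prop}
If $\E\|\nabla\f(\x^k)\|^2\le D^2$ for all $k\ge0$, then Theorem~\ref{thm:const} also holds with $C_1=L^2D^2$.
\end{prop}

\begin{proof}
In Step 1 take $\delta=1-\beta$ and $h=|\nabla\f(\x)|$. The second inequality of \eqref{eq:perp} becomes an identity, so Lemma~\ref{lem:step} holds with $H_k=\E|\nabla\f(\x^k)|^2\le D^2/N$. In Step 2 take $\rho=\theta^2D^2/N$. Then $\theta^2H_k\le\rho$ for all $k$, and $G_0\le H_0\le\rho$ if $\theta>1$. These were the only uses of the inequalities in \eqref{eq:self}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The constant step-size guarantee for ADC-DGD follows from a one-step inequality applied until the error ball is reached. It needs no penalized objective, no bound on the iterates, no consensus theorem and no geometric weights. The same inequality gives the almost sure rate for diminishing step-sizes in averaged form. The last-iterate form is false for $\eta<1$, and it would be useful to know which further conditions on the objectives and the compression noise restore it.

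\appendices
\section{Proof for Proposition~\ref{prop:example}}

With equal objectives and exact messages, all nodes follow $z_{k+1}=z_k-\alpha_kf'(z_k)$ from $z_0=0$. We first choose the values $v_k=-f'(z_k)$ and then build $f$.

Set $v_0=1$, $k_0=0$ and $v_{k+1}=(1\pm\alpha_k)v_k$, with signs chosen in stages $n=1,2,\dots$. Stage $n$ starts at time $k_{n-1}$. It uses the minus sign until both $k^{1-\eta}\ge8^n$ and $v_k<2^{-n}$ hold. It then uses the plus sign until the first time $k_n$ with $v_{k_n}\ge2^{-n}$. Both phases end, since $\sum_k\alpha_k=\infty$. As $\alpha_k\le\frac12$, we have $v_{k_n}\le\frac32\cdot2^{-n}$. Hence $0<v_k\le1$ and $v_k\to0$.

The total variation of $v_k$ in stage $n$ is at most $v_{k_{n-1}}+v_{k_n}$, which is summable in $n$. Therefore
\[
z_k\triangleq\sum_{j<k}\alpha_jv_j=\sum_{j<k}|v_{j+1}-v_j|
\]
increases strictly to a finite limit $z_\infty$. Define $\varphi(z_k)=-v_k$ and interpolate linearly. Put $\varphi(z)=-1$ for $z\le0$, and $\varphi(z)=\min\{z-z_\infty,1\}$ for $z\ge z_\infty$. Then $\varphi$ is continuous and its linear pieces have slopes in $\{0,\pm1\}$. So $\varphi$ is $1$-Lipschitz, and $|\varphi|\le1$.

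Let $f(z)=\int_{z_\infty}^z\varphi$. This function is minimized at $z_\infty$, and $f(z)-|z|$ is bounded. Thus Assumptions~\ref{as:smooth}--\ref{as:growth} hold with $L=M=1$. By construction $\bar x^k=z_k$, and
\[
k_n^{1-\eta}f'(z_{k_n})^2\ge8^n4^{-n}=2^n\to\infty.
\]
This proves the proposition. \qed

\end{document}
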